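# Imperfect Protection of Identical Facilities Along a Corridor: An Exact Algorithm for Two Protection Levels and NP-Hardness for Three

Claude

*Autonomous unpublished manuscript*

## Abstract

In the probabilistic facility protection problem of Medal, Pohl and Rossetti, protecting a facility changes the distribution of its post-disruption capacity. We ask how the expected cost responds when protection is *moved* from a facility to its neighbor. Suppose that the facilities lie along one road, that shipping cost is proportional to distance, and that each hazard strikes consecutive facilities, all of which respond alike. Suppose also that there are two protection levels, whose capacity distributions are ordered by likelihood ratio, as binomial distributions are. We show that the expected cost is then submodular in the positions of the protected facilities. A problem so far treated as submodular maximization thus becomes submodular minimization. For integer distances, capacities and shortage penalty, we solve it exactly in time polynomial in the input length, the number of capacity levels and the penalty. On a rotationally symmetric ring of equally exposed facilities, evenly spaced protection is optimal for every number of capacity levels. In contrast, the binomial problem on a road is NP-hard with three protection levels, for every fixed rational response that is strictly increasing and strictly concave. It is also NP-hard with two levels if the road has one junction or a hazard has two intensities.

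**Keywords:** Facility protection; Decision-dependent uncertainty; Submodular minimization; Balanced sequences

## 1 Introduction

This paper concerns the *probabilistic facility protection problem* (PFPP) of Medal *et al.* (2016). A planner gives each of $J$ facilities one of $K$ protection levels. A hazard then leaves each facility at one of $L$ capacity levels, with probabilities that depend on its protection, and the surviving capacity is shipped to customers. We study the effect of moving protection between neighboring facilities, and use it to answer three questions: (1) Can the PFPP be solved exactly without enumerating capacity states? (2) Can one plan be optimal for every $L$? (3) Do $K$ and $L$ affect the difficulty of the problem differently?

### 1.1 Background and Motivation

Depots often lie along a coastal highway, a river valley or a ring road, and a storm or flood tends to strike a connected stretch of them. A planner with a fixed budget would naturally try to improve a plan by passing protection from one depot to the next. It is not obvious that such moves have any useful structure. They alter probabilities, and the loss of one depot can reassign customers along the whole road.

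Medal *et al.* (2016) found experimentally that modeling the wrong $K$ can be costly, whereas modeling the wrong $L$ matters little. Our results give this asymmetry an exact counterpart, in both the complexity of the problem and the form of its solutions.

### 1.2 Related Literature

Medal *et al.* (2016) used submodularity with respect to *adding* protection to obtain a greedy guarantee of $1-1/e$. Their model contains maximum coverage, so this factor cannot be improved in general unless P = NP (Feige, 1998). Their exact formulation has $L^J$ capacity states per hazard. Medal and Affar (2024) refine the state space adaptively, without a polynomial bound. Zhou *et al.* (2026) study the corresponding property of transportation cost with respect to adding attacks.

Two studies exploit one-dimensional geometry. Keşrit *et al.* (2025) solve a fortification problem on serial networks in polynomial time. In their model, failures are determined by one common severity, and there are no capacities or reassignments. Frasca *et al.* (2015) place uncapacitated, unreliable sensors at continuous positions. They prove that equal spacing is optimal on a circle, and give a linear program of exponential size for the line.

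The closest work in method concerns multimodular functions. Hajek (1985) used them to prove that evenly spaced admissions to a queue are optimal; see also Altman *et al.* (2000) and Murota (2005). Related discrete convexity properties hold in appointment scheduling with no-shows (Begen and Queyranne, 2011; Zacharias and Yunes, 2020). In those models a decision adds an independent workload to a background that it does not affect, so the randomness can travel with the unit being moved. Imperfect protection does not have this form once unprotected facilities may survive, because it changes the distribution of the capacity already there.

Several of our tools are borrowed:

- The lattice structure of planar flows is classical (Gale and Politof, 1981; Khuller *et al.*, 1993).
- Comparing two independent variables by exchanging them is the approach of Shanthikumar and Yao (1991) to the likelihood ratio order.
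- Splitting a total-variation problem into level sets comes from image analysis (Hochbaum, 2001; Chan and Esedoglu, 2005).
- Comparing a minimizer with its translates goes back to Aubry and Le Daeron (1983).

A jump in complexity from two labels to three also occurs in interval constrained coloring (Byrka *et al.*, 2010), although our reduction does not use that result.

### 1.3 Contributions

The first four contributions assume that the facilities struck by a hazard are consecutive and respond alike, and that protection improves capacity in the likelihood ratio order.

(1) For $K=2$, we prove that the expected cost is submodular in the positions of the protected facilities. This holds on corridors, on rings where each hazard strikes every facility, and on a wider class of planar networks. (2) For $K=2$ on a corridor with linear shipping costs and integer data, we give an exact algorithm. It is polynomial in the input length, $L$ and the shortage penalty. We know of no earlier exact method with such a bound, or of any guarantee for this case beyond the general one. (3) For $K=2$ on the wider class, we give a randomized, fully polynomial scheme with additive error. (4) On symmetric rings, we prove that even spacing is optimal for $K=2$. We extend this to every $K$ for budgets up to $J$, when capacities are binomial, unprotected facilities fail, and the response satisfies a sharp inequality. (5) We prove that a third protection level with strictly concave response, a junction, or a second hazard intensity each makes the problem NP-hard, for every $L\ge2$.

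## 2 Problem Description and Model

A *plan* is a vector $y\in\{0,\dots,K-1\}^J$ with $\sum_jy_j=b$, where $b$ is the budget and $J\ge2$. After the plan is chosen, a hazard occurs, the capacities $A=(A_1,\dots,A_J)$ are realized, and goods are shipped.

### 2.1 Mathematical Model

#### 2.1.1 Uncertainty

The hazard scenarios are listed with their probabilities. Given the scenario, the capacities are independent and finitely supported. Scenarios in which protection has no effect add a constant to the objective and may be dropped.

**Assumption A.** Each scenario has a *footprint* $I=\{l,\dots,r\}$ and distributions $\mu_0,\dots,\mu_{K-1}$. A facility $j\in I$ has capacity distribution $\mu_{y_j}$. A facility outside $I$ has an arbitrary distribution that does not depend on the plan.

**Assumption B.** In each scenario $\mu_1$ dominates $\mu_0$ in the likelihood ratio order:
$$w(s,t):=\mu_1(s)\mu_0(t)-\mu_1(t)\mu_0(s)\ge0\qquad\text{for all }s>t. \tag{1}$$

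In the *binomial model* of Medal *et al.* (2016), a facility has $n=L-1$ unit modules, each surviving with probability $p_k$ at protection level $k$. We call $(p_k)$ the *response*. Assumption B holds whenever $p_0\le p_1$, because $w(s,t)$ is a nonnegative multiple of $(p_1(1-p_0))^{s-t}-(p_0(1-p_1))^{s-t}$.

#### 2.1.2 Second Stage

Let $H$ be a connected graph containing the facilities and a dummy vertex $\theta$. Vertex $v$ has demand $e_v\ge0$. Each arc $\alpha$ carries a flow $f_\alpha$ of either sign at a convex cost $\phi_\alpha:\mathbb R\to[0,\infty)$. With $a_v=0$ at vertices that are not facilities, the second-stage cost is
$$c(a)=\inf\Big\{\sum_\alpha\phi_\alpha(f_\alpha):\ \text{the net outflow at each }v\ne\theta\text{ is }a_v-e_v\Big\}. \tag{2}$$
Demands and costs may depend on the scenario.

In a *road network*, a road of length $\ell\ge0$ costs $\ell|f|$. In addition, $\theta$ has an arc to every vertex with cost $R\max\{f,0\}$, where $R>0$. Thus unmet demand costs $R$ per unit and unused capacity is free. Up to sign and an additive constant, this is the transportation problem of Medal *et al.* (2016) with utility linear in distance. A road network is a *corridor* if its roads form a path, and a *ring* if they form a cycle.

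**Assumption C.** The graph $H$ is drawn in the plane with facilities $1,\dots,J$ in this cyclic order on the boundary of one face. Either every footprint contains all facilities, or the network is *open*, meaning that $\theta$ also lies on that boundary, between $J$ and $1$.

A corridor is open: draw $\theta$ below the road. A ring with full footprints also satisfies Assumption C: draw $\theta$ at its center.

#### 2.1.3 Discrete Equivalent Problem

The problem is to minimize $C(y)=\mathbb E\,c(A)$ over all plans. When $K=2$, we identify a plan with the sorted list of its protected facilities. This list belongs to
$$X_b=\{x\in\mathbb Z^b:1\le x_1<\dots<x_b\le J\}.$$
The set $X_b$ is closed under the coordinatewise minimum $\wedge$ and maximum $\vee$.

## 3 Model Properties

**Definition 1.** A function $F$ is *submodular* if $F(x\wedge x')+F(x\vee x')\le F(x)+F(x')$ for all $x,x'$ in its domain.

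### 3.1 Moving Capacity

Let $\mathbf 1_j$ be the $j$th unit vector. The vector $\mathbf v_i=\mathbf 1_{i+1}-\mathbf 1_i$ transfers capacity across *gap* $i$. There are two conventions. The *cyclic gaps* are $i=1,\dots,J$, with $\mathbf 1_{J+1}=\mathbf 1_1$. The *open gaps* are $i=0,\dots,J$, with $\mathbf 1_0=\mathbf 1_{J+1}=0$. The following is the form of planar duality that we need.

**Lemma 1.** *Under Assumption C, for every $a\in\mathbb R^J$, the function $\lambda\mapsto c(a+\sum_i\lambda_i\mathbf v_i)$ is submodular for the cyclic gaps. If the network is open, it is also submodular for the open gaps.*

*Proof.* See Appendix A. □

### 3.2 Moving Protection

Let $K=2$. If $y_i=1$ and $y_{i+1}=0$, the *move at $i$* exchanges these two entries and produces a plan $y^i$. When all footprints are full, we also allow a move from facility $J$ to facility $1$.

**Lemma 2.** *Let $K=2$ and let Assumptions A–C hold. If the moves at $i\ne k$ are both available in $y$, and $y^{ik}$ results from making both, then*
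$$C(y^{ik})-C(y^i)-C(y^k)+C(y)\le0. \tag{3}$$

*Proof.* See Appendix A. □

In words, moving one unit of protection forward never makes it less attractive to move another unit forward.

**Theorem 1.** *If $K=2$ and Assumptions A–C hold, then $C$ is submodular on $X_b$.*

*Proof.* See Appendix A. □

**Corollary 1.** *If in addition the network is open, the optimal cost $C^*(b)$ satisfies $2C^*(b)\le C^*(b-1)+C^*(b+1)$ for $0<b<J$.*

*Proof.* See Appendix A. □

*Remark 1.* Ordinary stochastic dominance cannot replace Assumption B. Take a corridor of four facilities at unit spacing, with $R=3$ and unit demands at facilities 3 and 4. Let facility 1 have zero capacity and let the footprint be $\{2,3,4\}$. On $\{0,1,2\}$, let $\mu_0=(\frac12,\frac12,0)$ and $\mu_1=(\frac14,0,\frac34)$. The plans $(2,3)$ and $(1,4)$ cost $33/32$ and $42/32$. Their minimum $(1,3)$ and maximum $(2,4)$ cost $40/32$ and $36/32$, which violates submodularity.

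## 4 Solution Methods

### 4.1 Computing the Expected Cost on a Corridor

To use Theorem 1 we must evaluate $C$. Number the vertices of the corridor $1,\dots,N$, let $\ell_v$ be the distance from $v$ to $v+1$, and set $\ell_N=R$. Define the cumulative surplus $S_v=\sum_{u\le v}(a_u-e_u)$, with $S_0=0$. For a threshold $t$, let $s_v=1$ if $S_v>t$ and $s_v=0$ otherwise. Set
$$d_1=Rs_0,\qquad d_{v+1}=\begin{cases}\min\{R,\ d_v+\ell_v\}&\text{if }s_v=1,\\ \max\{0,\ d_v-\ell_v\}&\text{if }s_v=0.\end{cases} \tag{4}$$

**Lemma 3.** *On a corridor,*
$$c(a)=\int_{-\infty}^{\infty}\sum_{v=1}^N(1-s_v)\min\{d_v,\ell_v\}\,dt. \tag{5}$$
*Suppose that the lengths and $R$ are integers and that the capacities are independent with values in $\{0,\dots,n\}$. Then $\mathbb E\,c(A)$ can be computed with $O(N^2J^2n^3R)$ arithmetic operations.*

*Proof.* See Appendix A. □

### 4.2 Submodular Minimization

Let $M$ be a known upper bound on the second-stage costs that can occur. On a road network we may take $R$ times the largest total demand.

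**Algorithm 1** Protection with two levels.

1. Let $P=\{1,\dots,b\}\times\{1,\dots,J-b\}$. Represent $x\in X_b$ by the set $\{(k,i)\in P:i\le x_k-k\}$.
2. For $U\subseteq P$, let $\bar U$ be the smallest set that contains $U$ and represents a plan.
3. Minimize $G(U)=C(\bar U)+M(|\bar U|-|U|)$ over $U\subseteq P$, and return the plan $\bar U$.

**Theorem 2.** *Let $K=2$ and let Assumptions A–C hold, with rational data.*

*(a) On a corridor with integer lengths, integer $R$ and capacities in $\{0,\dots,n\}$, Algorithm 1 finds an optimal plan and its cost in time polynomial in the input length, $n$ and $R$.*

*(b) On any such network for which $c$ is computable in polynomial time, a randomized version finds a plan of cost at most $C^*(b)+\varepsilon M$ with probability at least $1-\eta$. Its running time is polynomial in the input length, $1/\varepsilon$ and $\log(1/\eta)$.*

*Proof.* See Appendix A. □

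## 5 Significance of the Numbers of Capacity and Protection Levels

### 5.1 One Plan for Every Number of Capacity Levels

Call a ring *uniform* if, in every scenario, the footprint is full and rotation by one facility preserves lengths and demands. For $1\le b\le J$, the *even plan* gives one unit of protection to each of the facilities $\lfloor kJ/b\rfloor$, $k=1,\dots,b$.

**Theorem 3.** *Consider a uniform ring satisfying Assumption A, with $1\le b\le J$.*

*(a) If $K=2$ and Assumption B holds, the even plan is optimal.*

*(b) In the binomial model with any $K\ge2$ and $L\ge2$, the even plan is optimal if every scenario has $p_0=0$ and*
$$1-p_k\ge(1-p_1)^k\qquad\text{for }2\le k\le K-1. \tag{6}$$

*Conversely, if a response with $p_0=0$ violates (6), then for every $L\ge2$ there is a uniform ring with $b=J$ on which the even plan is not optimal.*

*Proof.* See Appendix A. □

*Remark 2.* The even plan depends only on $J$ and $b$. It therefore stays optimal if $L$, the module size, the demands or the penalty are misjudged, provided that the hypotheses still hold. For $K=2$ it also solves the mean-value model, because point masses at the two mean capacities satisfy (1). Condition (6) holds, for example, for $p_k=\sqrt{k/K}$ with $K\le4$. It fails for $p_k=k/K$ with $K\ge3$.

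### 5.2 Hardness

In the next theorem, capacities are binomial and facilities outside the footprint keep full capacity.

**Theorem 4.** *Fix $L\ge2$. Minimizing $C$ is NP-hard in each of the following cases.*

*(a) The network is a corridor, Assumption A holds, and $K=3$. The response is any fixed rational $p_0<p_1<p_2$ with $p_1-p_0>p_2-p_1$.*

*(b) The network consists of three roads meeting at one junction, each footprint is a path, and $K=2$. The response is any fixed rational $p_0<p_1$.*

*(c) The network is a corridor and $K=2$. Each footprint is an interval split into at most two subintervals, each exposed to one of two intensities. The intensities have fixed rational responses with different positive values of $p_1-p_0$.*

*In each case the lengths, demands and $R$ are integers bounded by a polynomial in $J$, and they do not depend on the scenario. The problem remains NP-hard if a suitable inverse-polynomial additive error is allowed.*

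*Proof.* See Appendix A. □

Consequently, part (a) of Theorem 2 does not extend to these cases unless P = NP, and part (b) does not unless NP ⊆ BPP.

## 6 Conclusions and Future Work

For equally responsive facilities on a corridor, with one intensity per hazard, two-level imperfect protection is a submodular minimization problem. Its objective can be evaluated without listing capacity states.

### 6.1 Discussion

In this setting, extra capacity levels increase the running time only polynomially, and on uniform rings they leave an optimal plan unchanged. One extra protection level can make the problem NP-hard.

The positive results have a limited scope. The exact algorithm is only pseudo-polynomial in $R$, and we have not tested it numerically. The test instances of Medal *et al.* (2016) have identical facilities, but they are spread over a map and use an exponential utility, so our theorems do not apply to them.

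### 6.2 Future Work

Three questions remain open here. First, is the most balanced plan optimal on a uniform ring for budgets $b>J$ when $1-p_k$ is log-convex in $k$? Second, our reductions use many footprints. Are three levels, or trees, still hard when a single hazard strikes every facility? Third, can the exact algorithm be made polynomial in $\log R$?

## A Proofs

### Proof of Lemma 1

Place a new vertex $\sigma$ in the distinguished face and add an arc from $\sigma$ to each facility. For the open gaps, also add an arc from $\sigma$ to $\theta$. Since $H$ is connected, the new arcs cut the face into distinct faces, one for each gap. Orient the plane so that the gap preceding each new arc lies on its left.

Fix a flow $f^0$ that is feasible for $a$. Give each new arc the value of $\lambda$ at the preceding gap minus its value at the following gap. On the arc to facility $j$, this is the $j$th coordinate of $\sum_i\lambda_i\mathbf v_i$. Hence $f$ is feasible for $a+\sum_i\lambda_i\mathbf v_i$ exactly when $f-f^0$, extended by these values, is a circulation. Conservation at $\sigma$ holds by telescoping, and conservation at $\theta$ follows from conservation at the other vertices.

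The circulations of a connected plane graph are exactly the vectors $\pi_{\mathrm{left}(\alpha)}-\pi_{\mathrm{right}(\alpha)}$, where $\pi$ is a real function on the faces. The values on the new arcs force $\pi$ to equal $\lambda$ on the gap faces, up to a constant that we may set to zero. Therefore
$$c\Big(a+\sum_i\lambda_i\mathbf v_i\Big)=\inf\Big\{\sum_{\alpha\in H}\phi_\alpha\big(f^0_\alpha+\pi_{\mathrm{left}(\alpha)}-\pi_{\mathrm{right}(\alpha)}\big):\ \pi=\lambda\text{ on the gap faces}\Big\}.$$
A convex function of a difference of two coordinates is submodular, so the sum is submodular in $\pi$. If $\pi,\pi'$ are feasible for $\lambda,\lambda'$, then $\pi\wedge\pi'$ and $\pi\vee\pi'$ are feasible for $\lambda\wedge\lambda'$ and $\lambda\vee\lambda'$. Taking infima proves the lemma. □

### Proof of Lemma 2

Fix a scenario with footprint $I$. Use the cyclic gaps if $I$ is full and the open gaps otherwise. Since $y_i=y_k=1$ and $y_{i+1}=y_{k+1}=0$, the pairs $\{i,i+1\}$ and $\{k,k+1\}$ are disjoint.

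Let $\nu_i$ be the distribution of $(A_i,A_{i+1})$ after the move minus its distribution before the move, and define $\nu_k$ likewise. By independence, the left side of (3) is the integral of $c$ against $\nu_i\otimes\nu_k\otimes\rho$, where $\rho$ is the distribution of the other capacities. Write $[z]$ for the point mass at $z$. Since $w(t,s)=-w(s,t)$,
$$\mu_0\otimes\mu_1-\mu_1\otimes\mu_0=\sum_{s>t}w(s,t)\big([(t,s)]-[(s,t)]\big).$$
Taking second marginals gives
$$\mu_1-\mu_0=\sum_{s>t}w(s,t)\big([s]-[t]\big).$$

If neither $i$ nor $i+1$ is in $I$, then $\nu_i=0$. Otherwise, by (1), $\nu_i$ is a nonnegative combination of differences of point masses. In each difference, the positive mass is displaced from the negative one by a positive multiple of $\sum_{g\in P_i}\mathbf v_g$, where $P_i$ is as follows.

| Facilities in $I$ | Displacement | $P_i$ |
|---|---|---|
| $i$ and $i+1$ | $(s-t)(\mathbf 1_{i+1}-\mathbf 1_i)$ | $\{i\}$ |
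| $i+1$ only | $(s-t)\mathbf 1_{i+1}$ | $\{0,\dots,i\}$ |
| $i$ only | $-(s-t)\mathbf 1_i$ | $\{i,\dots,J\}$ |

Assume that $i<k$ and that both pairs meet $I$. Since $I$ is an interval, the third row cannot apply to $i$ and the second cannot apply to $k$. Thus $P_i$ and $P_k$ are disjoint.

The integral is therefore a nonnegative combination of expressions
$$c(a+u+u')-c(a+u)-c(a+u')+c(a),$$
where $u=\sum_g\lambda_g\mathbf v_g$ and $u'=\sum_g\lambda'_g\mathbf v_g$ for nonnegative $\lambda,\lambda'$ with disjoint supports. Here $\lambda\wedge\lambda'=0$ and $\lambda\vee\lambda'=\lambda+\lambda'$, so each expression is nonpositive by Lemma 1. Averaging over scenarios gives (3). □

### Proof of Theorem 1

We use a standard reduction to unit squares. Let $X\subseteq\mathbb Z^b$ be closed under $\wedge$ and $\vee$. Say that $X$ has the *step property* if, whenever $z\le x$ are distinct points of $X$, some coordinate of $z$ with $z_k<x_k$ can be raised by one without leaving $X$.

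On such a set, submodularity on unit squares implies submodularity. Indeed, put $z=x\wedge x'$ and choose chains of unit steps $z=u^0,\dots,u^p=x$ and $z=\tilde u^0,\dots,\tilde u^q=x'$. The chains change disjoint sets of coordinates, so $u^i+\tilde u^j-z=u^i\vee\tilde u^j\in X$. Summing the inequality over the squares of this grid gives the inequality for $x$ and $x'$.

The set $X_b$ has the step property: raise the last coordinate with $z_k<x_k$. Raising a coordinate is a move, so Lemma 2 is the inequality on unit squares. □

### Proof of Corollary 1

Attach two new facilities $0$ and $J+1$ to $\theta$ as leaves inside the distinguished face. Give them zero capacity, zero demand and costless arcs, and place them outside every footprint. The network is still open, and protecting them has no effect.

Let $x$ and $x'$ be optimal for budgets $b-1$ and $b+1$. Apply Theorem 1 to $(0,x,J+1)$ and $x'$. Their minimum contains $0$ but not $J+1$, and their maximum contains $J+1$ but not $0$. Each therefore protects exactly $b$ original facilities and costs at least $C^*(b)$. □

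### Proof of Lemma 3

*Level sets.* Write the flow from $v$ to $v+1$ as $S_v-B_v$, with $B_0=0$ and $B_N=S_N$. The flow from $\theta$ to $v$ is then $B_{v-1}-B_v$. Hence $c(a)$ is the minimum of
$$E(S,B)=\sum_{v=1}^{N-1}\ell_v|S_v-B_v|+R\sum_{v=1}^N\max\{B_{v-1}-B_v,0\}$$
over all $B$ that agree with $S$ at $0$ and $N$. If $g_v$ is the indicator of $B_v>t$, then $E(S,B)=\int E(s,g)\,dt$. Therefore $c(a)\ge\int m(t)\,dt$, where $m(t)$ is the minimum of $E(s,g)$ over binary $g$ with $g_0=s_0$ and $g_N=s_N$.

The function $E$ is jointly submodular, so each binary problem has a least minimizer. Let $s\ge s'$ have least minimizers $g$ and $g'$. Then
$$E(s,g\vee g')+E(s',g\wedge g')\le E(s,g)+E(s',g'),$$
and both new vectors satisfy their boundary conditions. Thus $g\wedge g'$ is a minimizer for $s'$, which gives $g'\le g$. The least minimizer is all ones when $s$ is all ones, because $R>0$, and it is all zeros when $s$ is all zeros. The least minimizers are therefore the level sets of one feasible vector $B$, and $c(a)=\int m(t)\,dt$.

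*One threshold.* Let $W_v(\gamma)$ be the minimum of
$$\sum_{u=1}^{v-1}\ell_u|s_u-g_u|+R\sum_{u=1}^v\max\{g_{u-1}-g_u,0\}$$
over binary $g$ with $g_0=s_0$ and $g_v=\gamma$. Then $W_1(1)=0$ and $W_1(0)=Rs_0$. With $Y_0=W_v(0)+\ell_vs_v$ and $Y_1=W_v(1)+\ell_v(1-s_v)$, we have
$$W_{v+1}(1)=\min\{Y_0,Y_1\},\qquad W_{v+1}(0)=\min\{Y_0,Y_1+R\}.$$
It follows that $d_v=W_v(0)-W_v(1)$ lies in $[0,R]$ and obeys (4). It also follows that
$$W_{v+1}(1)-W_v(1)=(1-s_v)\min\{d_v,\ell_v\}.$$
Finally, $m(t)=W_N(s_N)=W_N(1)+(1-s_N)d_N$. This proves (5).

*Computation.* For every capacity vector, the integrand can change only at the numbers $k-\sum_{u\le v}e_u$ with $0\le k\le nJ$ and $0\le v\le N$. It vanishes outside their range, so $O(NJn)$ thresholds suffice.

For a fixed threshold, the pair $(\sum_{u\le v}A_u,\ d_v)$ is a Markov chain in $v$. It has at most $(nJ+1)(R+1)$ states and at most $n+1$ transitions from each, and its state determines the $v$th summand in (5). Propagating its distribution through $N$ steps gives the stated bound. For rational data, all numbers involved have polynomial length. □

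### Proof of Theorem 2

The representation in Algorithm 1 turns $\wedge$ and $\vee$ into intersection and union, and both $\emptyset$ and $P$ represent plans. Hence $\bar U$ is well defined. Its plan has $x_k-k$ equal to the largest $i$ with $(k',i)\in U$ for some $k'\le k$, or to zero if there is none.

On sets representing plans, $C+M|\cdot|$ is submodular by Theorem 1, and it is nondecreasing because $0\le C\le M$. Moreover,
$$\overline{U\cup U'}=\bar U\cup\bar U',\qquad\overline{U\cap U'}\subseteq\bar U\cap\bar U'.$$
Thus $U\mapsto C(\bar U)+M|\bar U|$ is submodular on all subsets of $P$, and so is $G$. Since $G(U)\ge C(\bar U)=G(\bar U)$, a minimizer or near-minimizer of $G$ yields an equally good plan.

(a) A submodular set function can be minimized in strongly polynomial time given an evaluation oracle (Schrijver, 2000). Lemma 3, applied to each scenario, supplies the oracle.

(b) We use subgradient descent, as in Hazan and Kale (2012). Let $m=|P|$. The Lovász extension $\hat G$ of $G$ is convex on $[0,1]^m$ (Lovász, 1983). Sorting the coordinates of a point $z$ gives a chain of $m+1$ sets. The value $\hat G(z)$ is a convex combination of the values of $G$ on this chain, and their successive differences form a subgradient.

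Estimate each required value of $C$ by a fresh sample mean, and suppose that all estimates are accurate to $\gamma=\varepsilon M/(4m+4)$. Each estimated subgradient $h$ then has $\ell_1$ error at most $2m\gamma$. Its Euclidean norm is at most $\sqrt m\,(m+1)M$, because the estimates of $G$ lie in $[0,(m+1)M]$. The cube has diameter $\sqrt m$, so the standard bound for $T$ projected steps gives
$$\frac1T\sum_{\tau=1}^T\langle h^\tau,z^\tau-z\rangle\le\frac{m(m+1)M}{\sqrt T}\qquad\text{for all }z\in[0,1]^m.$$
By convexity, some evaluated set has value at most $\min G+m(m+1)M/\sqrt T+2m\gamma$. Returning the set with the least estimate loses at most another $2\gamma$. For $T\ge(2m(m+1)/\varepsilon)^2$ the total error is at most $\varepsilon M$.

By Hoeffding's inequality and a union bound, $O(m^2\varepsilon^{-2}\log(Tm/\eta))$ samples per estimate make all estimates accurate with probability at least $1-\eta$. □

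### Proof of Theorem 3

*Periodic sequences.* For $g\in\{0,1\}$ with $gb<J$, let $\Lambda_g$ consist of the integer sequences $(x_k)_{k\in\mathbb Z}$ with
$$x_{k+b}=x_k+J,\qquad x_{k+1}\ge x_k+g.$$
We regard $\Lambda_g$ as a subset of $\mathbb Z^b$. It is closed under $\wedge$, $\vee$ and the *translations* $(x_k)\mapsto(x_{k+p}-q)$, for integers $p,q$.

It also has the step property. Suppose that $z\le x$, that $z_k<x_k$, and that $z_k$ cannot be raised. Then $z_{k+1}=z_k+g<x_{k+1}$. If the same held at every subsequent index, we would have $J=gb$, a contradiction.

*Claim. A submodular, translation-invariant function $F$ on $\Lambda_g$ is minimized at $x_k=\lfloor kJ/b\rfloor$.*

There are finitely many sequences up to translation. Among the minimizers of $F$, we may therefore choose $x$ to minimize
$$V(x)=\sum_{k=1}^b\sum_{p=1}^b(x_{k+p}-x_k)^2.$$
The function $V$ is translation invariant, and each of its terms is submodular.

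Suppose that $x_{k+p}-x_k<q<x_{m+p}-x_m$ for some integers $p\ge1$, $q$, $k$ and $m$. By periodicity we may take $1\le k\le b$ and $k<m<k+b$. The translate $x'_i=x_{i+p}-q$ has $x'_k<x_k$ and $x'_m>x_m$. Both $x\wedge x'$ and $x\vee x'$ minimize $F$. However, the term $(x_m-x_k)^2$ gives
$$V(x\wedge x')+V(x\vee x')\le2V(x)-2(x_k-x'_k)(x'_m-x_m)<2V(x),$$
contradicting the choice of $x$.

Thus, for each $p$, the differences $x_{k+p}-x_k$ take at most two consecutive values. Their mean is $pJ/b$, so each is at distance less than one from $pJ/b$. Choose $k_0$ to maximize the periodic sequence $x_k-kJ/b$. Then $x_{k_0+p}-x_{k_0}=\lfloor pJ/b\rfloor$ for all $p\ge0$, which proves the claim.

(a) The case $b=J$ is trivial. Otherwise, let $x\in\Lambda_1$ protect the facilities $x_k\bmod J$. The cost is translation invariant because the ring is uniform. It is submodular by Lemma 2 and the step property. The claim applies.

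(b) A sequence $x\in\Lambda_0$ represents the plan that puts unit $k$ at facility $x_k\bmod J$. Define
$$\tilde C(x)=\mathbb E\,c\Big(\sum_{k=1}^bZ_k\mathbf 1_{x_k\bmod J}\Big),$$
where, given the scenario, the $Z_k$ are independent $\mathrm{Bin}(n,p_1)$ variables. Two coordinates that can each be raised lie at different facilities, since only the last unit at a facility can be raised. They therefore cross different gaps, and Lemma 1 gives the unit-square inequality for each outcome of the $Z_k$. Hence $\tilde C$ is submodular. It is also translation invariant, so the even plan minimizes it.

In $\tilde C$, the capacity of a facility with $m$ units counts the successes in an $n\times m$ array of independent trials. This count is at least the number of rows containing a success, which has distribution $\mathrm{Bin}(n,1-(1-p_1)^m)$. By (6) and $p_0=0$, it stochastically dominates $\mathrm{Bin}(n,p_m)$.

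Unused capacity is free, so $c$ is nonincreasing and $\tilde C\le C$ on every plan. Equality holds for the even plan, because $b\le J$ implies that no facility receives two units. The even plan therefore minimizes $C$.

*Converse.* Suppose that $1-p_k<(1-p_1)^k$. Take $b=J=k$ and put demand $1/k$ at each facility. As the road lengths tend to zero, $C(y)$ tends to $R\prod_j(1-p_{y_j})^n$. This limit is strictly smaller at $(k,0,\dots,0)$ than at $(1,\dots,1)$. □

### Proof of Theorem 4

We reduce from maximum independent set. Throughout, "bounded" means bounded by a polynomial in $J$.

*Step 1: a quadratic second stage.* Place the facilities at unit spacing. In case (b), the junction is at distance one from the first facility of each road. Beyond the last facility of one road, place $nJ$ unit demands at unit spacing. Let $D_j\le J$ be the distance from facility $j$ to that last facility, and set $R=(n+1)J+1$.

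Since $R$ exceeds every shipping distance, all surviving capacity is shipped, and it goes to the nearest customers. Put $F_j=n-A_j$ and $F=\sum_jF_j$. Then
$$c(A)=\sum_jD_jA_j+\binom{nJ-F+1}{2}+RF=c_0+\binom F2+\sum_jr_jF_j,$$
where $c_0$ is a constant and $r_j=J+1-D_j\ge1$. Let $q_j$ be the failure probability of a module at facility $j$, which is zero outside the footprint. The expected cost of the scenario is
$$c_0+n^2\sum_{i<j}q_iq_j+\sum_jU_j(q_j),\qquad U_j(q)=\binom n2q^2+nr_jq. \tag{7}$$

*Step 2: realizing quadratic functions.* Choose base levels $t_j\in\{0,1\}$, all zero if $K=2$, and consider plans $y=t+z$ with $z\in\{0,1\}^J$. For a scenario $\psi$, let $\delta^\psi_j$ be the decrease in $q_j$ from level $t_j$ to level $t_j+1$. Put
$$Z_\psi(z)=\sum_j\delta_j^\psi z_j.$$
Since $z_j^2=z_j$, expression (7) equals $\frac{n^2}{2}Z_\psi^2$ plus an affine function of $z$.

Call $\Phi(z)$ *admissible* if it equals $\sum_\psi\omega_\psi Z_\psi^2$ plus an affine function, with positive $\omega_\psi$, polynomially many terms and bounded rational coefficients. We show that minimizing such a function subject to $\sum_jz_j=J/2$ reduces to the PFPP with budget $b=\sum_jt_j+J/2$.

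Give scenario $\psi$ the weight $2\omega_\psi/n^2$, and let $C_0$ be the resulting weighted cost. Then
$$C_0(t+z)=\Phi(z)+\sum_j\beta_jz_j+\text{constant},$$
where $\beta=\max_j|\beta_j|$ is bounded. For each $j$, add a scenario with footprint $\{j\}$. Its cost is $c_0+u_j(y_j)$, where $u_j(k)=U_j(1-p_k)$. For a parameter $W>\beta$, give it the weight
$$\gamma_j=\frac{W+\beta_j}{u_j(t_j)-u_j(t_j+1)}.$$
The denominator is at least a positive constant. The total weighted cost of $t+z$ is now $\Phi(z)-W\sum_jz_j$ plus a constant. Under the budget constraint, it is $\Phi(z)$ plus a constant.

In case (a) we must also exclude levels other than $t_j$ and $t_j+1$. Since $U_j$ is increasing and convex,
$$u_j(0)-u_j(1)\ge\kappa\,\big(u_j(1)-u_j(2)\big),\qquad\kappa=\frac{p_1-p_0}{p_2-p_1}>1.$$
Put $h_j(k)=\gamma_ju_j(k)+Wk$. Under the budget constraint, the total cost of any plan is $C_0(y)+\sum_jh_j(y_j)$ plus a constant. We have $|h_j(t_j+1)-h_j(t_j)|\le\beta$, whereas
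$$h_j(2)-h_j(1)\ge W-\frac{W+\beta}{\kappa}\quad\text{if }t_j=0,$$
$$h_j(0)-h_j(1)\ge\kappa(W-\beta)-W\quad\text{if }t_j=1.$$
Both lower bounds grow linearly in $W$, while $C_0$ is bounded and independent of $W$. For a sufficiently large bounded $W$, every plan using an excluded level therefore costs at least one more than every plan $t+z$.

Finally, divide the weights by their sum, which is bounded, to obtain scenario probabilities. A gap of one becomes an inverse-polynomial gap.

*Step 3: encoding a graph.* Give each vertex $v$ of the graph a block of consecutive facilities. Each block will have two *proper* states, indexed by the $z$-value $s_v$ of its first facility. Both states have $z_j=1$ on half of the block. We construct:

- an admissible penalty $\Pi$ that vanishes when all blocks are proper and is otherwise at least a positive constant;
- for each edge $uv$, a scenario with $Z_\psi=\text{constant}\pm(\alpha s_u+\alpha's_v)$ on proper states, for constants $\alpha,\alpha'>0$.

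On proper states, $Z_\psi^2/(2\alpha\alpha')$ then equals $s_us_v$ plus an affine function. Hence some admissible function agrees on proper states with
$$\sum_{\text{edges }uv}s_us_v-\sum_vs_v.$$
This expression is integer valued. Its minimum is minus the independence number, because deleting one endpoint of each induced edge leaves an independent set. Adding a large bounded multiple of $\Pi$ makes every improper state have positive value, and Step 2 completes the reduction.

It remains to construct the penalty and the edge scenarios. For adjacent facilities $i,j$, the footprint $\{i,j\}$ shows that $(z_i+z_j-1)^2$ is admissible.

(a) Let $\delta=p_1-p_0$ and $\delta'=p_2-p_1<\delta$. Use blocks of four facilities with base levels $(1,0,0,1)$, so that their increments are $(\delta',\delta,\delta,\delta')$. Each block contributes to $\Pi$ the admissible function
$$(z_1+z_2-1)^2+(z_3+z_4-1)^2+(\delta'z_1+\delta z_2+\delta z_3+\delta'z_4-\delta-\delta')^2.$$
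When the first two terms vanish, the third equals $(\delta-\delta')^2(z_3-z_1)^2$. The proper states are thus $(s,1-s,s,1-s)$.

For an edge $uv$ with block $u$ first, let the footprint run from the second facility of block $u$ to the second facility of block $v$. Every complete proper block contributes $\delta+\delta'$ to $Z_\psi$. Therefore
$$Z_\psi=\text{constant}-\delta's_u-(\delta-\delta')s_v.$$

(b) Subdividing every edge twice raises the independence number by the number of edges (Poljak, 1974). Give the old vertices one color, and give the two new vertices on each edge the other two colors. We may therefore assume that the graph comes with a proper 3-coloring.

Give each vertex a block of two facilities on the road of its color, with the first facility nearer the junction. The penalty $(z_1+z_2-1)^2$ makes the proper states $(s,1-s)$. For an edge $uv$, let the footprint be the path through the junction between the first facilities of the two blocks. Then
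$$Z_\psi=\text{constant}+(p_1-p_0)(s_u+s_v).$$

(c) Let $\delta>\delta'$ be the values of $p_1-p_0$ at the two intensities. Use the blocks and penalty of case (b), placed along one road. For an edge $uv$ with block $u$ first, expose the stretch from the second facility of block $u$ to the first facility of block $v$ to the intensity with increment $\delta'$. Expose the second facility of block $v$ to the other intensity. Then
$$Z_\psi=\text{constant}-\delta's_u-(\delta-\delta')s_v.\qquad\square$$
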